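\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\normmm}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
    \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Exact Ranges of Young-Type Variational Representations for Symmetric Norms and Anti-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when the two terms in Shi's variational representation of $\normmm{(Y^{1/2}XY^{1/2})^s}$, $s>0$, can be placed under a single norm. For a weight $0<\theta<1$ and a given symmetric norm on $n\times n$ matrices, $n\ge2$, this stronger representation holds for all positive definite $X,Y$ if and only if $s\ge(1-\delta)\theta(1-\theta)$, where $\delta\in[0,1]$ is an explicit index of the norm. For symmetric anti-norms the same formula holds for all $0<\theta<1$ and $s>0$, without a H\"older assumption. Both results come from matrix Young inequalities that remain valid where the eigenvalue-by-eigenvalue inequality fails. For $\theta>1$, the corresponding maximum formula for a symmetric norm, taken with the positive part, holds if and only if $s\le\theta$.
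\end{abstract}

\section{Introduction}

Throughout, $n\ge2$, $\mathcal M_n$ stands for the complex $n\times n$ matrices, and $\mathcal P_n$ for the positive definite ones. A Hermitian matrix $H$ has eigenvalues $\lambda_1(H)\ge\dots\ge\lambda_n(H)$ and positive part $H_+$. For $A,B\in\mathcal P_n$, $\theta\in(0,\infty)\setminus\{1\}$ and $s>0$, put
\begin{equation}
R_{\theta,s}(A,B)=\left(B^{\frac{1-\theta}{2s}}A^{\frac{\theta}{s}}B^{\frac{1-\theta}{2s}}\right)^s .
\end{equation}
For density matrices, the $\alpha$-$z$ R\'enyi relative entropy \cite{AD15} is
\[
D_{\alpha,z}(A\|B)=\frac1{\alpha-1}\log\tr R_{\alpha,z}(A,B).
\]
The range of its data processing inequality was completed by Zhang \cite{Z20} with a variational formula, following work of Carlen and Lieb \cite{CL08} and of Frank and Lieb \cite{FL13}.

Shi \cite{Shi19} obtained variational formulas for every symmetric (unitarily invariant) norm. For $X,Y,Z\in\mathcal P_n$, write
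\begin{equation}
S_Z=(Z^{-\frac12}XZ^{-\frac12})^{\frac s\theta},\qquad
T_Z=(Z^{\frac12}YZ^{\frac12})^{\frac s{1-\theta}} .
\end{equation}
With $X=K^*A^pK$ and $Y=B^q$, the additive formulas in \cite[Theorems 3.1 and 3.2]{Shi19} read
\begin{equation}\label{split}
\normmm{(Y^{\frac12}XY^{\frac12})^s}
=\min_{Z>0}\left\{\theta\normmm{S_Z}+(1-\theta)\normmm{T_Z}\right\},\qquad 0<\theta<1,
\end{equation}
with a maximum in place of the minimum when $\theta>1$. The extremum is attained at the weighted geometric mean
\begin{equation}
Z_0=Y^{-1}\sharp_{1-\theta}X=Y^{-\frac12}(Y^{\frac12}XY^{\frac12})^{1-\theta}Y^{-\frac12}.
\end{equation}
Shi also used \eqref{split} for symmetric anti-norms satisfying a H\"older inequality, and deduced an extension of Lieb's concavity theorem. That concavity holds without the H\"older assumption by a theorem of Huang \cite{Hua19}, and Zhou \cite{Zho26} has refined it to Horn inequalities.

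Our question concerns the representation itself. The matrices $S_Z$ and $T_Z$ coincide at $Z=Z_0$, so one may ask whether
\begin{equation}\label{merged}
\normmm{(Y^{\frac12}XY^{\frac12})^s}=\min_{Z>0}\normmm{\theta S_Z+(1-\theta)T_Z},\qquad 0<\theta<1 .
\end{equation}
By the triangle inequality, this would strengthen \eqref{split}. Its validity for all $X,Y$ is equivalent to the Young inequality
\begin{equation}\label{young}
\normmm{R_{\theta,s}(A,B)}\le\normmm{\theta A+(1-\theta)B},\qquad A,B\in\mathcal P_n .
\end{equation}

For the trace norm, \eqref{young} holds for all $s>0$. Most other known cases come from a comparison of the eigenvalues
\begin{equation}\label{rc}
r_j=\lambda_j(R_{\theta,s}(A,B)),\qquad c_j=\lambda_j(\theta A+(1-\theta)B).
\end{equation}
Bhatia and Kittaneh \cite{BK90} proved $r_j\le c_j$ for $\theta=s=1/2$, and Ando \cite{Ando95} proved it for $s=1/2$ and all $0<\theta<1$. Drury \cite{Dru12}, answering a question in \cite{BK00}, reached $\theta=1/2$, $s=1/4$, and Lin \cite{Lin17} proposed a weighted version. Hiai \cite[Section 4.3]{Hia25} compared the two means in several matrix orders. His examples, $2\times2$ matrices whose eigenbases differ by a small rotation, show that the eigenvalue order requires $s\ge\theta(1-\theta)$. We borrow this type of example.

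In this paper, we study what survives for $s<\theta(1-\theta)$, where the eigenvalue order fails. For $0<\theta<1$ and $s>0$, set
\begin{equation}\label{d}
d=\max\left\{0,\;1-\frac{s}{\theta(1-\theta)}\right\}.
\end{equation}
We prove in Theorem \ref{thm:eig} that
\begin{equation}\label{main}
\sum_{j=1}^n(r_j-c_j)_+\le d\sum_{j=1}^n(c_j-r_j)_+
\end{equation}
and
\begin{equation}\label{tail}
\sum_{j=k}^n r_j\le\sum_{j=k}^n c_j,\qquad 1\le k\le n .
\end{equation}
The constant $d$ is optimal in every dimension $n\ge2$. When $d=0$, inequality \eqref{main} reduces to $r_j\le c_j$ and so includes the theorems of Ando and Drury. When $d>0$, it bounds the total violation of the eigenvalue order by a fixed fraction of the total slack.

These inequalities decide \eqref{merged} one norm at a time. We attach an index $\delta\in[0,1]$ to each symmetric norm, and show that \eqref{merged} holds for all $X,Y\in\mathcal P_n$ exactly when
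\begin{equation}\label{threshold}
s\ge(1-\delta)\,\theta(1-\theta).
\end{equation}
The trace norm has index $1$, the other Schatten norms have index $0$, and every intermediate value occurs. For example, $\normmm{\,|AB|^r}\le\frac12\normmm{A^{2r}+B^{2r}}$ with $r>0$ holds on $\mathcal P_n$ exactly when $r\ge(1-\delta)/2$. For the sum of the trace norm and the operator norm the threshold is $r=1/4$, half of Drury's exponent. For symmetric anti-norms, \eqref{tail} gives \eqref{merged} for all $0<\theta<1$ and $s>0$.

The proof reverses the order of the argument in \cite{Shi19}, where the Young inequality leads to the optimal point $Z_0$. We show that $Z_0$ is the only critical point of a family of trace functionals, and the Young inequalities follow.

Section 2 contains the analysis of critical points and the proofs of \eqref{main} and \eqref{tail}. Section 3 treats Young and reverse Young inequalities for norms, and the Young inequality for anti-norms. Section 4 gives the exact ranges of the variational representations.

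\section{Young Inequalities via the Variational Method}

Fix $\theta\in(0,\infty)\setminus\{1\}$, $s>0$ and $X,Y\in\mathcal P_n$. Set
\[
u=\frac\theta s,\qquad v=\frac{1-\theta}s,\qquad N=Y^{\frac12}XY^{\frac12},\qquad C_Z=\theta S_Z+(1-\theta)T_Z .
\]
If $G$ is invertible and $Z=(GG^*)^{-1}$, then $G=Z^{-1/2}U$ with $U$ unitary, and
\begin{equation}\label{polar}
(G^*XG)^{\frac1u}=U^*S_ZU,\qquad \left(G^{-1}Y(G^*)^{-1}\right)^{\frac1v}=U^*T_ZU .
\end{equation}
Given $Z$, we may take $G=Y^{1/2}L^{-1/2}$ with $L=Y^{1/2}ZY^{1/2}$. The two matrices in \eqref{polar} are then $(L^{-1/2}NL^{-1/2})^{1/u}$ and $L^{1/v}$. They agree exactly when $L=N^{1-\theta}$, and in that case both equal $N^s$. Hence
\begin{equation}\label{z0}
S_Z=T_Z\iff Z=Z_0,\qquad\text{and}\qquad \lambda_j(C_{Z_0})=\lambda_j(N^s).
\end{equation}
Moreover $S_Z^uT_Z^v=Z^{-1/2}XYZ^{1/2}$ is similar to $N$, so
\begin{equation}\label{inv}
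\lambda_j(R_{\theta,s}(S_Z,T_Z))=\lambda_j(N^s)\qquad\text{for all } Z\in\mathcal P_n .
\end{equation}

For the rest of this section $0<\theta<1$, and $d\in[0,1)$ is given by \eqref{d}.

\begin{theorem}\label{thm:crit}
Let $w$ be continuous on $[0,\infty)$ with $\inf w>0$, and let $f(x)=\int_0^xw(t)\,dt$. Assume one of the following:
\begin{enumerate}
\item[(i)] $w(x)>d\,w(y)$ for all $x,y\ge0$;
\item[(ii)] $w$ is nonincreasing.
\end{enumerate}
Then $Z_0$ is the only critical point of $F(Z)=\tr f(C_Z)$ in $\mathcal P_n$, and $F$ attains its minimum there.
\end{theorem}

\begin{proof}
With $\|\cdot\|$ the operator norm, we have $F(Z)\ge(\inf w)\tr C_Z$ and
\[
\tr C_Z\ge\theta\left(\lambda_n(X)\|Z^{-1}\|\right)^{\frac1u}+(1-\theta)\left(\lambda_n(Y)\|Z\|\right)^{\frac1v}.
\]
Thus the sublevel sets of the $C^1$ function $F$ are compact in $\mathcal P_n$, and $F$ attains its minimum at a critical point. Let $Z$ be any critical point, and write
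\[
A=S_Z,\qquad B=T_Z,\qquad C=C_Z,\qquad D=A-B,\qquad W=w(C).
\]
By \eqref{z0}, it suffices to prove $D=0$. Note that
\begin{equation}\label{ABC}
A=C+(1-\theta)D,\qquad B=C-\theta D,\qquad CW=WC .
\end{equation}

We first derive the critical point equation. For $a,b>0$ define
\[
m_u(a,b)=u\,\frac{(a-b)(a^u+b^u)}{a^u-b^u}-(a+b)\quad(a\ne b),\qquad m_u(a,a)=0 .
\]
If $A=\sum_a a\,\Pi_a$ is the spectral decomposition, let
\[
E_A(H)=\sum_{a,b}m_u(a,b)\,\Pi_aH\Pi_b .
\]
Define $E_B$ in the same way from $B$ and $m_v$. Both maps preserve Hermitian matrices and are self-adjoint for the Hilbert--Schmidt inner product. Also
\begin{equation}\label{kernel}
E_A(I)=E_A(A)=0,\qquad E_B(I)=E_B(B)=0 .
\end{equation}

For Hermitian $H$, apply \eqref{polar} with $G=Z^{-1/2}e^{tH}$. It shows that, for $Z(t)=Z^{1/2}e^{-2tH}Z^{1/2}$, the matrix $C_{Z(t)}$ is unitarily equivalent to
\[
C(t)=\theta\,(e^{tH}A^ue^{tH})^{\frac1u}+(1-\theta)\,(e^{-tH}B^ve^{-tH})^{\frac1v}.
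\]
The Daleckii--Krein formula \cite[Theorem V.3.3]{Bha97} gives
\[
\frac{d}{dt}\Big|_{t=0}(e^{tH}A^ue^{tH})^{\frac1u}
=\sum_{a,b}\frac{(a-b)(a^u+b^u)}{a^u-b^u}\,\Pi_aH\Pi_b
=\frac1u\left(AH+HA+E_A(H)\right),
\]
where the quotient means $2a/u$ for $a=b$. Since $\theta/u=(1-\theta)/v=s$, we obtain
\[
C'(0)=s\left(DH+HD+E_A(H)-E_B(H)\right).
\]
As $Z$ is critical, $\tr WC'(0)=0$ for every Hermitian $H$. Therefore
\begin{equation}\label{EL}
DW+WD=E_B(W)-E_A(W).
\end{equation}

Suppose that $(i)$ holds. The function $h(x)=x\coth x$ satisfies $0<h'(x)<1$ for $x>0$, because
\[
h'(x)=\frac{\sinh x\cosh x-x}{\sinh^2x},\qquad 1-h'(x)=\frac{2x-1+e^{-2x}}{2\sinh^2x}.
\]
For $a>b$ and $\ell=\frac12\log(a/b)$ we have $m_u(a,b)=(a-b)\,(h(u\ell)-h(\ell))/\ell$. Hence
\[
|m_u(a,b)|\le|u-1|\,|a-b|\qquad\text{for all }a,b>0 .
\]
Comparing the blocks $\Pi_aW\Pi_b$ and using \eqref{ABC}, we get in the Hilbert--Schmidt norm
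\begin{align*}
\|E_A(W)\|_2&\le|u-1|\,\|AW-WA\|_2=(1-\theta)|u-1|\,\|DW-WD\|_2,\\
\|E_B(W)\|_2&\le|v-1|\,\|BW-WB\|_2=\theta|v-1|\,\|DW-WD\|_2 .
\end{align*}
Put $\kappa=\theta(1-\theta)/s$. The sum of the two constants is
\[
(1-\theta)|u-1|+\theta|v-1|=|\kappa-(1-\theta)|+|\kappa-\theta| .
\]
For $\kappa\ge1$ this equals $2\kappa-1=(1+d)/(1-d)$. For $0<\kappa\le1$ we have $d=0$, and the sum is at most $1$, since it is convex in $\kappa$ and equals $1$ at $\kappa=0$ and $\kappa=1$. In both cases \eqref{EL} yields
\begin{equation}\label{comm}
(1-d)\,\|DW+WD\|_2\le(1+d)\,\|DW-WD\|_2 .
\end{equation}
In an orthonormal basis with $W=\diag(w_1,\dots,w_n)$, the square of \eqref{comm} reads
\[
4\sum_{i,j}(w_i-dw_j)(w_j-dw_i)\,|D_{ij}|^2\le0 .
\]
Every coefficient is positive by $(i)$, so $D=0$.

Now suppose that $(ii)$ holds. If $d=0$, then $(i)$ holds as well. So assume $d>0$. Then $\kappa>1$, and hence $u,v>1$. We can write
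\[
m_u(a,b)=(u-1)(a+b)-2u\,k(a,b),\qquad k(a,b)=ab\,\frac{a^{u-1}-b^{u-1}}{a^u-b^u},
\]
with $k(a,a)=(1-1/u)a$. The quotient in $k$ is the divided difference, at $a^u$ and $b^u$, of the operator monotone function $x^{1-1/u}$. By L\"owner's theorem \cite[Theorem V.3.4]{Bha97}, the matrix $[k(a,b)]_{a,b}$ is positive semidefinite. By the Schur product theorem, $\mathcal K(H)=\sum_{a,b}k(a,b)\Pi_aH\Pi_b$ is a positive map.

Write $C=\sum_i\gamma_iP_i$ and $W=\sum_iw_iP_i$, where $w_i=w(\gamma_i)$ and the $P_i$ are the spectral projections of $C$. The numbers $e_{ij}=\tr P_iE_A(P_j)$ form a real symmetric matrix, whose row sums vanish by \eqref{kernel}. For $i\ne j$ we have $P_iP_j=0$, and so
\[
e_{ij}=(u-1)\tr P_i(AP_j+P_jA)-2u\tr P_i\mathcal K(P_j)=-2u\tr P_i\mathcal K(P_j)\le0 .
\]
Since $w$ is nonincreasing, it follows that
\[
\tr C\,E_A(W)=\sum_{i<j}(-e_{ij})(\gamma_i-\gamma_j)(w_i-w_j)\le0 .
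\]
The same argument gives $\tr C\,E_B(W)\le0$. Multiply \eqref{EL} by $D=(C-B)/\theta=(A-C)/(1-\theta)$ and take the trace. By \eqref{kernel} and self-adjointness,
\[
2\tr DWD=\frac1\theta\tr C\,E_B(W)+\frac1{1-\theta}\tr C\,E_A(W)\le0 .
\]
As $W>0$, we conclude that $D=0$.
\end{proof}

\begin{theorem}\label{thm:eig}
Let $0<\theta<1$ and $s>0$. For all positive semidefinite $A,B\in\mathcal M_n$, the eigenvalues \eqref{rc} satisfy \eqref{main} and \eqref{tail}. For each $n\ge2$, the constant $d$ in \eqref{main} cannot be decreased.
\end{theorem}

\begin{proof}
By continuity we may assume $A,B\in\mathcal P_n$. Take $X=A^u$ and $Y=B^v$, so that $C_I=\theta A+(1-\theta)B$ and $N^s=R_{\theta,s}(A,B)$. Consider the compactly supported step function
\[
\xi(t)=\sum_{j=1}^n\left(\mathbf 1_{\{r_j>t\}}-\mathbf 1_{\{c_j>t\}}\right),\qquad t\ge0 .
\]
For $w$ as in Theorem \ref{thm:crit}, the inequality $F(Z_0)\le F(I)$ becomes
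\begin{equation}\label{shift}
\int_0^\infty w(t)\,\xi(t)\,dt=\sum_jf(r_j)-\sum_jf(c_j)\le0 .
\end{equation}
Condition $(i)$ covers every continuous $w$ with values in $[d+\varepsilon,1]$, $\varepsilon>0$. By dominated convergence, \eqref{shift} extends to all step functions with values in $[d,1]$. In the same way, condition $(ii)$ gives \eqref{shift} for the indicator function of any interval $[0,\tau]$.

For each $t$, the sets $\{j:r_j>t\}$ and $\{j:c_j>t\}$ are initial segments of $\{1,\dots,n\}$. Hence the nonzero terms of $\xi(t)$ have a common sign, and
\[
\int_0^\infty\xi_+=\sum_j(r_j-c_j)_+,\qquad \int_0^\infty(-\xi)_+=\sum_j(c_j-r_j)_+ .
\]
Taking $w=1$ where $\xi>0$ and $w=d$ elsewhere proves \eqref{main}. Taking the indicator of $[0,\tau]$ with $\tau=r_k$ gives
\[
(k-1)\tau+\sum_{j\ge k}r_j=\sum_j\min\{r_j,\tau\}\le\sum_j\min\{c_j,\tau\}\le(k-1)\tau+\sum_{j\ge k}c_j,
\]
which is \eqref{tail}.

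It remains to prove optimality. Unequal scalar matrices exclude a negative constant, so let $d>0$. For rank one projections $P,Q\in\mathcal M_2$, the matrix $\theta P+(1-\theta)Q$ has trace $1$ and determinant $\theta(1-\theta)(1-\tr PQ)$, while $R_{\theta,s}(P,Q)=(\tr PQ)^sQ$. For small $t>0$, choose them with $\tr PQ=1-\frac{t(1-t)}{\theta(1-\theta)}$. Then
\begin{equation}\label{example}
(c_1,c_2)=(1-t,\;t),\qquad (r_1,r_2)=\left(1-(1-d)t+O(t^2),\;0\right).
\end{equation}
The two sums in \eqref{main} equal $d\cdot t+O(t^2)$ and $t$. For $n>2$, add a zero block.
\end{proof}

Inequality \eqref{main} is equivalent to $(1-d)\sum_j|r_j-c_j|\le(1+d)\sum_j(c_j-r_j)$, and the projections in \eqref{example} are limits of positive definite density matrices. This gives a lower bound for the $\alpha$-$z$ R\'enyi relative entropy.

\begin{corollary}
Let $0<\alpha<1$, $z>0$, and let $A,B\in\mathcal P_n$ have trace one. With $(\theta,s)=(\alpha,z)$ in \eqref{rc},
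\[
\sum_{j=1}^n|r_j-c_j|\le\max\left\{1,\;\frac{2\alpha(1-\alpha)}z-1\right\}\left(1-e^{(\alpha-1)D_{\alpha,z}(A\|B)}\right),
\]
and the constant is optimal.
\end{corollary}

\section{Young and Reverse Young Inequalities for Symmetric Norms and Anti-norms}

A symmetric norm has the form $\normmm{M}=\Phi(s_1(M),\dots,s_n(M))$, where the $s_j(M)$ are the singular values and $\Phi$ is a symmetric gauge function \cite[Chapter IV]{Bha97}. We use that $\Phi$ is a permutation invariant norm on $\mathbb R^n$, nondecreasing in each coordinate on $\mathbb R_+^n$.

Define the \emph{index} $\delta$ of the norm as the largest $\gamma\in[0,1]$ such that
\begin{equation}\label{index}
\Phi(x_1+\gamma t,\;x_2-t,\;x_3,\dots,x_n)\le\Phi(x)\qquad\text{for all }x\in\mathbb R^n_+,\ 0\le t\le x_2 .
\end{equation}
In words, one may remove an amount $t$ from one singular value and add $\delta t$ to another without increasing the norm. By monotonicity and continuity, the admissible $\gamma$ form the interval $[0,\delta]$.

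\begin{theorem}\label{thm:norm}
Let $0<\theta<1$, $s>0$, and let $\normmm{\cdot}$ be a symmetric norm on $\mathcal M_n$ of index $\delta$. Then
\[
\normmm{R_{\theta,s}(A,B)}\le\normmm{\theta A+(1-\theta)B}\qquad\text{for all }A,B\in\mathcal P_n
\]
if and only if $s\ge(1-\delta)\theta(1-\theta)$.
\end{theorem}

\begin{proof}
The condition on $s$ is equivalent to $d\le\delta$. If $d=0$, it is automatic, and the inequality follows from $r_j\le c_j$. So let $d>0$.

Assume $d\le\delta$. By Theorem \ref{thm:eig}, the vector $x=(c_1,\dots,c_n)$ satisfies
\begin{equation}\label{budget}
\sum_j(r_j-x_j)_+\le d\sum_j(x_j-r_j)_+ .
\end{equation}
If $x_i<r_i$ for some $i$, then $x_j>r_j$ for some $j$. Put $t=\min\{x_j-r_j,\,(r_i-x_i)/d\}$, subtract $t$ from $x_j$, and add $d\cdot t$ to $x_i$. This step preserves \eqref{budget}, does not increase $\Phi(x)$, and increases the number of indices $k$ with $x_k=r_k$. After at most $n$ steps we have $x_k\ge r_k$ for all $k$. Hence
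\[
\Phi(r_1,\dots,r_n)\le\Phi(x)\le\Phi(c_1,\dots,c_n).
\]

Conversely, assume the norm inequality. It extends to positive semidefinite matrices by continuity. Fix $a>0$ and $y\in\mathbb R_+^{n-2}$, and apply it to
\[
A=aP\oplus\diag(y),\qquad B=aQ\oplus\diag(y),
\]
with $P,Q$ as in \eqref{example}. Writing $x^0=(a,0,y)$, we obtain
\[
\Phi\left(x^0-at(1-d)e_1\right)\le\Phi\left(x^0+at(e_2-e_1)\right)+O(t^2),
\]
where $e_1,e_2$ are coordinate vectors. Let $\varphi(z)$ be the one-sided derivative of $\Phi$ at $x^0$ in the direction $z$. Since $\Phi$ is convex, $\varphi$ is finite and subadditive. Therefore
\[
\varphi(-(1-d)e_1)\le\varphi(e_2-e_1)\le\varphi(e_2-de_1)+\varphi(-(1-d)e_1),
\]
and $\varphi(e_2-de_1)\ge0$. So the convex function $\tau\mapsto\Phi(a-\tau d,\tau,y)$ is nondecreasing on $[0,\infty)$. Given $x\in\mathbb R_+^n$ and $0<t\le x_2$, take $a=x_1+x_2d$ and $y=(x_3,\dots,x_n)$, and compare $\tau=x_2-t$ with $\tau=x_2$. This gives \eqref{index} for $\gamma=d$, so $d\le\delta$.
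\end{proof}

\begin{remark}\rm
The index is easy to compute for the usual norms.

$(i)$ The norm $\sum_j\omega_js_j(M)$, with $\omega_1\ge\dots\ge\omega_n\ge0$ and $\omega_1>0$, has index $\omega_n/\omega_1$. Indeed, $\Phi(x)=\max_\pi\sum_j\omega_{\pi(j)}x_j$ on $\mathbb R_+^n$, and the transfer in \eqref{index} changes each of these linear forms by at most $t(\gamma\omega_1-\omega_n)$. A transfer from the smallest coordinate to the largest changes $\Phi$ by exactly this amount. In particular, the Ky Fan $k$-norms with $k<n$ have index $0$.

$(ii)$ For $0\le\beta\le1$ and $1<\sigma\le\infty$, the combination $\beta\|M\|_1+(1-\beta)\|M\|_\sigma$ of Schatten norms has index $\beta$. A transfer with $\gamma=\beta$ lowers the first term by $\beta(1-\beta)t$ and raises the second by at most that much. On the other hand, $x=(1,t,0,\dots,0)$ in \eqref{index} gives $1+\gamma t\le1+\beta t+o(t)$.

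$(iii)$ If $\delta=1$, repeated transfers give $\Phi(x)\ge\Phi(e_1)\sum_jx_j$ on $\mathbb R_+^n$, and the triangle inequality gives the converse. Thus only the multiples of the trace norm satisfy \eqref{young} for all $s>0$.
\end{remark}

A symmetric anti-norm $\normmm{\cdot}_!$ is a nonnegative continuous function of positive matrices that is positively homogeneous, superadditive and invariant under unitary conjugation. The Ky Fan principle of Bourin and Hiai \cite[Lemma 4.2]{BH11} states that $\normmm{S}_!\le\normmm{T}_!$ whenever $\sum_{j\ge k}\lambda_j(S)\le\sum_{j\ge k}\lambda_j(T)$ for all $k$. Hence \eqref{tail} has the following consequence.

\begin{corollary}\label{cor:anti}
Let $0<\theta<1$ and $s>0$. For every symmetric anti-norm and all $A,B\in\mathcal P_n$,
\[
\normmm{R_{\theta,s}(A,B)}_!\le\normmm{\theta A+(1-\theta)B}_! .
\]
\end{corollary}

We turn to $\theta>1$. The matrix $C=\theta A+(1-\theta)B$ may now be indefinite. From $\theta A\le C_++(\theta-1)B$ we get
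\[
\theta\normmm{A}+(1-\theta)\normmm{B}\le\normmm{C_+}.
\]
So, in its range, the next theorem strengthens the reverse Young inequality of \cite[Corollary 2.3]{Shi19}. Reverse forms of Ando's inequality were studied earlier by Manjegani and Norouzi \cite{MN15}.

\begin{theorem}\label{thm:rev}
Let $\theta>1$ and $0<s\le\theta$. For every symmetric norm and all $A,B\in\mathcal P_n$,
\[
\normmm{(\theta A+(1-\theta)B)_+}\le\normmm{R_{\theta,s}(A,B)} .
\]
\end{theorem}

\begin{proof}
Let $\beta=1-1/\theta\in(0,1)$ and $R=R_{\theta,\theta}(A,B)=(B^{-\beta/2}AB^{-\beta/2})^\theta$. We claim that $\lambda_j(C)\le\lambda_j(R)$ for each $j$. By homogeneity we may assume $\lambda_j(R)=1$. Since $B^\beta\le(1-\beta)I+\beta B$,
\[
C-I\le\theta(A-B^\beta)=\theta B^{\frac\beta2}\left(R^{\frac1\theta}-I\right)B^{\frac\beta2}.
\]
The right side has at most $j-1$ positive eigenvalues, so $\lambda_j(C)\le1$. This proves the claim, and hence $\normmm{C_+}\le\normmm{R}$.

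Araki's theorem \cite{Ara90} states that $(T^{1/2}ST^{1/2})^\rho$ is log-majorized by $T^{\rho/2}S^\rho T^{\rho/2}$ for $S,T\in\mathcal P_n$ and $\rho\ge1$. Take $S=A$, $T=B^{-\beta}$, $\rho=\theta/s$, and raise both sides to the power $s$. Then $R$ is log-majorized by $R_{\theta,s}(A,B)$, so $\normmm{R}\le\normmm{R_{\theta,s}(A,B)}$.
\end{proof}

\section{Exact Ranges of the Variational Representations}

\begin{theorem}\label{thm:var}
Let $s>0$, and let $\normmm{\cdot}$ be a symmetric norm on $\mathcal M_n$, $n\ge2$, of index $\delta$.

$(i)$ Let $0<\theta<1$. The representation
\begin{equation}\label{min}
\normmm{(Y^{\frac12}XY^{\frac12})^s}=\min_{Z>0}
\normmm{\theta(Z^{-\frac12}XZ^{-\frac12})^{\frac s\theta}+(1-\theta)(Z^{\frac12}YZ^{\frac12})^{\frac s{1-\theta}}}
\end{equation}
holds for all $X,Y\in\mathcal P_n$ if and only if $s\ge(1-\delta)\theta(1-\theta)$.

$(ii)$ Let $0<\theta<1$. With any symmetric anti-norm in place of the norm, \eqref{min} holds for all $X,Y\in\mathcal P_n$.

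$(iii)$ Let $\theta>1$. The representation
\begin{equation}\label{max}
\normmm{(Y^{\frac12}XY^{\frac12})^s}=\max_{Z>0}
\normmm{\left(\theta(Z^{-\frac12}XZ^{-\frac12})^{\frac s\theta}+(1-\theta)(Z^{\frac12}YZ^{\frac12})^{\frac s{1-\theta}}\right)_+}
\end{equation}
holds for all $X,Y\in\mathcal P_n$ if and only if $s\le\theta$. For $s>\theta$, the supremum over $Z$ is infinite whenever $Y^{1/2}XY^{1/2}$ is not a multiple of the identity.

In each valid case the extremum is attained at $Z_0=Y^{-1}\sharp_{1-\theta}X$.
\end{theorem}

\begin{proof}
By \eqref{z0}, the choice $Z=Z_0$ gives the value on the left in each case. For arbitrary $Z$, apply Theorem \ref{thm:norm}, Corollary \ref{cor:anti} or Theorem \ref{thm:rev} to the pair $(S_Z,T_Z)$ and use \eqref{inv}. This proves the three representations in the stated ranges.

If \eqref{min} holds for a norm and all $X,Y$, then $X=A^u$, $Y=B^v$, $Z=I$ gives \eqref{young}. Theorem \ref{thm:norm} shows that the condition in $(i)$ is necessary.

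Now let $s>\theta>1$, so that $0<u<1$. Suppose $N=Y^{1/2}XY^{1/2}$ is not a multiple of the identity. Choose a unitary $V$ such that $M=V^*NV$ has $M_{12}\ne0$. For $b>1$, put
\[
\Lambda=\diag(b,1,\dots,1),\qquad G=Y^{\frac12}V\Lambda,\qquad H=G^*XG=\Lambda M\Lambda .
\]
By \eqref{polar} with $Z=(GG^*)^{-1}$, the matrix $C_Z$ is unitarily equivalent to $\theta H^{1/u}+(1-\theta)\Lambda^{-2/v}$. The $(2,2)$ entry of the latter gives
\[
\lambda_1(C_Z)\ge\theta\,(H^{\frac1u})_{22}+1-\theta .
\]
Let $\beta=\min\{2,1/u\}\in(1,2]$. Then $H^{1/u}+I\ge H^\beta\ge\|H\|^{\beta-2}H^2$. Since $\|H\|\le b^2\|N\|$ and $(H^2)_{22}\ge b^2|M_{12}|^2$, we find
\[
(H^{\frac1u})_{22}+1\ge\|N\|^{\beta-2}|M_{12}|^2\,b^{2\beta-2}\longrightarrow\infty\qquad(b\to\infty).
\]
Thus $\lambda_1(C_Z)$ is unbounded above, and so is $\normmm{(C_Z)_+}$.
\end{proof}

Consider now the function $\normmm{(B^{q/2}K^*A^pKB^{q/2})^s}$. Theorem 3.1 of \cite{Shi19} uses the weight $\theta=p/(p+q)$, and Theorem 3.2 there uses $\theta=1-sq$. If $K$ is invertible and $p,q\ne0$, then $X=K^*A^pK$ and $Y=B^q$ run through all of $\mathcal P_n$. Theorem \ref{thm:var} therefore gives the exact range in which each of those formulas can be strengthened.

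\begin{corollary}
Let $K\in\mathcal M_n$ be invertible, $p,q\ne0$ and $s>0$. Let $\normmm{\cdot}$ be a symmetric norm of index $\delta$, and set $X=K^*A^pK$, $Y=B^q$. Here validity means validity for all $A,B\in\mathcal P_n$.
\begin{enumerate}
\item[(i)] For $pq>0$ and $\theta=p/(p+q)$, \eqref{min} is valid if and only if $s\ge(1-\delta)pq/(p+q)^2$.
\item[(ii)] For $pq<0$, $|p|>|q|$ and $\theta=p/(p+q)$, \eqref{max} is valid if and only if $s\le p/(p+q)$.
\item[(iii)] For $0<sq<1$ and $\theta=1-sq$, \eqref{min} is valid if and only if $(1-\delta)q(1-sq)\le1$.
\item[(iv)] For $q<0$ and $\theta=1-sq$, \eqref{max} is valid if and only if $s(1+q)\le1$.
\end{enumerate}
\end{corollary}

The sandwiched R\'enyi relative entropy corresponds to $s=\theta$. This lies in the valid range for every symmetric norm and every $\theta\in(0,\infty)\setminus\{1\}$.

\begin{remark}\rm
For general anti-norms, the sum in Theorem \ref{thm:var}$(ii)$ cannot be taken outside. Suppose \eqref{split} holds for an anti-norm and all $X,Y$. Then $\normmm{R_{\theta,s}(A,B)}_!\le\theta\normmm{A}_!+(1-\theta)\normmm{B}_!$. Replacing $(A,B)$ by $(t^{1-\theta}A,t^{-\theta}B)$ leaves the left side unchanged, and optimizing over $t>0$ gives the H\"older inequality
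\[
\normmm{R_{\theta,s}(A,B)}_!\le\normmm{A}_!^{\theta}\,\normmm{B}_!^{1-\theta}.
\]
This fails for the smallest eigenvalue, as $A=\diag(2,1)$, $B=\diag(1,2)$ shows. So a H\"older assumption is necessary for the representation used in \cite[Theorem 4.4]{Shi19}, whereas \eqref{min} needs none.
\end{remark}

\end{document}
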